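\documentclass[3p]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[ruled]{algorithm2e}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tl}{\tilde{\lambda}}
\newcommand{\tc}{\tilde{c}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}
\title{Nonlinear Convex Optimization: From Lagrangian Subproblems to an Optimal Prediction Correction Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many methods for nonlinearly constrained convex problems repeatedly minimize the Lagrangian plus a proximal term. We determine how many such subproblems are needed. For constraints with a Lipschitz Jacobian, we design a prediction correction (PC) method whose error after $t$ subproblems is $O(t^{-5/2})$. If each constraint has a Lipschitz gradient and infeasibility is measured in the maximum norm, the error is $O(t^{-3})$ up to logarithms. The objective is an arbitrary convex function, and the smoothness constant need not be known. We prove that no randomized method, with any convex proximal terms, improves the first rate by more than a constant or the second by more than logarithms. With the usual isotropic proximal term, no deterministic method improves on the first-order rate $t^{-2}$. As applications, we obtain a sequential quadratic programming method with the same two rates, and a method that minimizes the maximum of $m$ smooth convex functions with $\tilde O(m\epsilon^{-1/3}+\sqrt{m/\epsilon})$ individual gradient evaluations, which matches the known lower bound up to logarithms.
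\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}

For convex problems with linear constraints, the customized proximal point algorithm (PPA) \cite{HYZ} and the prediction correction (PC) method \cite{HY} reduce the work to a sequence of regularized minimizations of the Lagrangian. Wang and Gong \cite{WG} carried both schemes over to the nonlinear problem
\begin{equation}
\min\{f(x)\mid \phi_i(x)\le0,\ i=1,\dots,m,\ x\in\X\}.\label{prob}
\end{equation}
Here $\X\subset\R^n$ is closed and convex, $f$ and $\phi_1,\dots,\phi_m$ are convex on $\R^n$, and each $\phi_i$ is continuously differentiable. With $\Phi=(\phi_1,\dots,\phi_m)^\top$ and $\Lag(x,\lambda)=f(x)+\lambda^\top\Phi(x)$, their iteration computes
\begin{equation}
\tx^k=\arg\min\Big\{\Lag(x,\lambda^k)+\frac{r_k}{2}\norm{x-x^k}^2\ \Big|\ x\in\X\Big\}\label{iso}
\end{equation}
and then updates both variables from $\Phi(\tx^k)$ and the Jacobian of $\Phi$ at $\tx^k$. For a Lipschitz Jacobian, they bound the error by $1/(t+1)$ times an initial squared distance. That distance is weighted by $r_0$, which in their construction depends on the Lipschitz constant and grows linearly with $t$.

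Several other methods use subproblems of a similar form. Yu and Neely \cite{YN} obtained the rate $O(1/t)$ from (\ref{iso}) for Lipschitz constraints, and linearized primal-dual methods are studied in \cite{HA,AW}. If the linearized constraints are kept inside the subproblem, the rate improves to $O(t^{-2})$ \cite{Nes,ZL}, or to $O(t^{-(1+3\nu)/2})$ for $\nu$-H\"older gradients \cite{DLL}. These rates are optimal for first-order information. The linearly constrained Lagrangian method \cite{Rob,FS} combines the two ideas, since it minimizes a Lagrangian subject to the linearized constraints. For quadratic data it is sequential quadratic programming (SQP), and its classical theory gives global convergence and a fast local rate.

These results do not say how much a Lagrangian subproblem can achieve. To pose the question precisely, suppose that a method is given $f$ and $\X$, and learns about $\Phi$ through \emph{Lagrangian queries}. In each query it chooses $\lambda\in\R^m_+$ and a closed convex proximal term $\psi:\R^n\to\R\cup\{+\infty\}$ for which the minimum below is finite and attained. It receives
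\begin{equation}
\tx\in\arg\min\{\Lag(x,\lambda)+\psi(x)\mid x\in\X\},\quad\mbox{together with the value and Jacobian of $\Phi$ at $\tx$.}\label{oracle}
\end{equation}
If $\psi$ is the indicator of a point, this is a first-order evaluation. Thus all the methods above are covered. Augmented Lagrangian methods such as \cite{He} are not covered, because their subproblems penalize the nonlinear constraints themselves.

In this paper, we find the optimal rate in this model. The results for Lipschitz derivatives are shown in Table \ref{tab}, where a tilde hides logarithmic factors. For a $\nu$-H\"older Jacobian, the optimal rate is $\Theta(t^{-(2+3\nu)/2})$, which is faster than the first-order rate by exactly $\sqrt t$. The upper bounds are attained by a PC method whose proximal term is a Bregman distance on the linearized constraint values. Its subproblem is heavier than (\ref{iso}), and we prove that (\ref{iso}) cannot give these rates. When the subproblems are solved by variance reduction, the method also gives a nearly optimal bound in the standard model that counts gradients of individual constraints (Theorem \ref{thmVR}).

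\begin{table}[h]\centering
\caption{Error after $t$ queries. The two cases are defined in Section \ref{sec21}.}\label{tab}
\begin{tabular}{lcc}\toprule
 & Case (A), Euclidean norm & Case (B), maximum norm\\\midrule
First-order information \cite{Nes,ZL} & $\Theta(t^{-2})$ & $\Theta(t^{-2})$\\
Subproblem (\ref{iso}), Theorem \ref{thmIso} & $\Omega(t^{-2})$ & $\Omega(t^{-2})$\\
Subproblem (\ref{oracle}), Theorems \ref{thmA}--\ref{thmLow} & $\Theta(t^{-5/2})$ & $\tilde\Theta(t^{-3})$\\\bottomrule
\end{tabular}
\end{table}

The closest earlier work is on acceleration with a ball oracle \cite{Ball}, where about $t$ minimizations over balls of radius $t^{-3/2}$ suffice. For the maximum of smooth functions, Carmon, Jambulapati, Jin and Sidford obtained the exponent $1/3$ in a lower bound \cite{Inside}, and later in the leading term of an upper bound based on linearization and sampling inside each ball \cite{Game}. We use the same radius, together with Nesterov's smoothing \cite{Smooth} and cuts in the style of Lan's accelerated level methods \cite{Lan}. The new point is that the problem on the ball need not be solved. We freeze the multiplier on the curvature of the constraints and show that, whenever this causes a large error, the resulting cut is deep enough to pay for it.

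Section \ref{sec2} fixes the assumptions and the smoothed penalty. The PC method is derived and analyzed in Section \ref{sec3}, and the lower bounds are proved in Section \ref{sec4}. Section \ref{sec5} treats two ways of solving the subproblems, and Section \ref{sec6} concludes.

\section{Preliminaries}\label{sec2}

This section collects the notation and the elementary estimates used later. Norms without a subscript are Euclidean or spectral, and $\Pi_\X$ is the projection onto $\X$. We write $J(x)$ for the Jacobian of $\Phi$, and set
\[
\ell_v(u)=\Phi(v)+J(v)(u-v),\qquad B(u,v)=\Phi(u)-\ell_v(u).
\]
By convexity, $B(u,v)\ge0$ componentwise. If $\varphi$ is convex on the whole space and has an $M$-Lipschitz gradient, then \cite[Theorem 2.1.5]{Nes}
\begin{equation}
\frac{1}{2M}\norm{\nabla\varphi(u)-\nabla\varphi(v)}^2\le\varphi(u)-\varphi(v)-\nabla\varphi(v)^\top(u-v)\le\frac M2\norm{u-v}^2.\label{coco}
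\end{equation}

\subsection{Exact Penalty and Smoothness Conditions}\label{sec21}

Fix $\rho>0$. We minimize over $\X$ the function
\begin{equation}
F(x)=f(x)+\max_{\lambda\in\Z}\lambda^\top\Phi(x)\label{F}
\end{equation}
in the following two cases, where $L>0$ and $u,v$ range over $\R^n$.
\begin{itemize}
\item[(A)] $\Z=\{\lambda\ge0\mid\norm{\lambda}\le\rho\}$, and $\norm{J(u)-J(v)}\le L\norm{u-v}^\nu$ for some $\nu\in(0,1]$.
\item[(B)] $\Z=\{\lambda\ge0\mid\sum_i\lambda_i=\rho\}$ with $m\ge2$, and $\norm{\nabla\phi_i(u)-\nabla\phi_i(v)}\le L\norm{u-v}$ for each $i$. In this case we put $\nu=1$.
\end{itemize}
We assume that $F$ has a minimizer $x^*$ on $\X$ within a known distance $R>0$ of a given point $x^0\in\X$. Throughout the paper,
\[
F^*=F(x^*),\qquad C=\rho LR^{1+\nu}.
\]

In case (A), $F=f+\rho\norm{\Phi_+}_p$ with $p=2$, where $\Phi_+$ is the positive part. In case (B), the same formula holds with $p=\infty$ once the zero function is included among the constraints. We include it whenever case (B) is applied to (\ref{prob}). The next standard lemma explains why $F$ is the right measure of error.

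\begin{lemma}\label{lemPen}
Let $F=f+\rho\norm{\Phi_+}_p$, let $(x^*,\lambda^*)$ be a saddle point of $\Lag$, and let $\rho\ge2\norm{\lambda^*}_q$, where $1/p+1/q=1$. Then $x^*$ minimizes $F$ on $\X$. Every $x\in\X$ with $F(x)-F^*\le\epsilon$ satisfies $|f(x)-f(x^*)|\le\epsilon$ and $\norm{\Phi(x)_+}_p\le2\epsilon/\rho$.
\end{lemma}
\begin{proof}
The saddle point inequality gives $f(x)-f(x^*)\ge-\frac\rho2\norm{\Phi(x)_+}_p$. Hence $F(x)-f(x^*)\ge\frac\rho2\norm{\Phi(x)_+}_p$. The claims follow from these two inequalities, $F(x^*)=f(x^*)$ and $f\le F$.
\end{proof}

\subsection{Smoothed Penalty}

For $\delta>0$, define a convex function on $\R^m$ by
\[
\Psi(c)=\left\{\begin{array}{lll}
\max_{\lambda\in\Z}\{\lambda^\top c-\frac s2\norm{\lambda}^2\},& s=2\delta/\rho^2,&\mbox{in case (A)},\\[2pt]
\rho\mu\log\big(\frac1m\sum_ie^{c_i/\mu}\big),&\mu=\delta/(\rho\log m),&\mbox{in case (B)}.
\end{array}\right.
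\]
It is differentiable, and $\nabla\Psi(c)\in\Z$. The smoothed penalty $P=f+\Psi\circ\Phi$ satisfies
\begin{equation}
F-\delta\le P\le F.\label{sandwich}
\end{equation}
Let $V(c',c)=\Psi(c')-\Psi(c)-\nabla\Psi(c)^\top(c'-c)$ be the Bregman distance of $\Psi$.

\begin{lemma}\label{lemV}
Let $\lambda=\nabla\Psi(c)$, $\lambda'=\nabla\Psi(c')$ and $b=c'-c$. In case (A),
\begin{equation}
\frac s2\norm{\lambda'-\lambda}^2\le V(c',c)\le\frac1{2s}\norm{b}^2.\label{VA}
\end{equation}
In case (B),
\begin{equation}
\mu\sum_i\big(\sqrt{\lambda_i'}-\sqrt{\lambda_i}\big)^2\le V(c',c)\le\frac1\mu\sum_i\lambda_ib_i^2,\label{VB}
\end{equation}
where the upper bound requires $\norm{b}_\infty\le\mu$.
\end{lemma}
\begin{proof}
In case (A), $\nabla\Psi(c)=\Pi_\Z(c/s)$ is $1/s$-Lipschitz, so (\ref{coco}) applies. In case (B), direct computation gives
\[
V(c',c)=-2\mu\sum_i\lambda_i\log\sqrt{\lambda_i'/\lambda_i}=\rho\mu\log\Big(\sum_i\frac{\lambda_i}{\rho}e^{b_i/\mu}\Big)-\lambda^\top b.
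\]
Apply $\log\tau\le\tau-1$ to both expressions. The first gives the lower bound, since $\sum_i\lambda_i=\sum_i\lambda_i'$. The second gives the upper bound, since $e^\tau-1-\tau\le\tau^2$ for $|\tau|\le1$.
\end{proof}

\section{Prediction Correction Method}\label{sec3}

The method keeps an incumbent $x\in\X$ and a search center $z\in\X$. We first show how a Lagrangian subproblem either improves $x$ or moves $z$ toward the solution. We then count the steps of each kind.

\subsection{From the Lagrangian Subproblem to the PC Method}

Fix $\delta>0$ and an integer $N\ge2$, and put
\begin{equation}
\theta=\frac{R}{\sqrt N},\qquad\Delta=\frac\theta N,\qquad y=\Big(1-\frac1N\Big)x+\frac1Nz,\qquad\lambda=\nabla\Psi(\Phi(x)).\label{par}
\end{equation}
Let $\mathcal B=\{u\in\X\mid\norm{u-y}\le\Delta\}$. Given a linearization point $v\in\mathcal B$, the \emph{prediction step} is
\begin{equation}
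\tx\in\arg\min\{\Lag(u,\lambda)+V(\ell_v(u),\Phi(x))\mid u\in\mathcal B\},\qquad\tc=\ell_v(\tx),\qquad\tl=\nabla\Psi(\tc).\label{pred}
\end{equation}
This is a query of the form (\ref{oracle}). Since $y\in\X$, the ball constraint satisfies Slater's condition. Hence it has a multiplier $r\ge0$ such that $r(\norm{\tx-y}-\Delta)=0$ and
\begin{equation}
f(u)-f(\tx)+(u-\tx)^\top\big[J(\tx)^\top\lambda+J(v)^\top(\tl-\lambda)+r(\tx-y)-\xi\big]\ge0,\quad\forall\,u\in\X,\label{VI}
\end{equation}
with $\xi=0$. We also allow inexact predictions, that is, points $\tx\in\mathcal B$ that satisfy these conditions with a known residual $\xi$. A prediction is called \emph{accurate} if $\norm{\xi}\le\delta/(2\theta)$.

Define the correction direction $g$ and an affine function $a$ by
\begin{equation}
\begin{gathered}
e=(J(\tx)-J(v))^\top(\tl-\lambda),\qquad g=e+\xi-r(\tx-y),\\
a(u)=P(\tx)-V(\Phi(\tx),\tc)+g^\top(u-\tx).
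\end{gathered}\label{cut}
\end{equation}
The \emph{correction step} uses two computable tests:
\begin{align}
P(\tx)&\le P(x)-\delta/N,\label{D}\\
a(z)-\theta\norm{g}&\ge P(x)-3\delta.\label{Ctest}
\end{align}
If (\ref{D}) holds, we replace $x$ by $\tx$. Otherwise, if (\ref{Ctest}) holds, we replace $z$ by $\Pi_\X(z-\theta g/\norm{g})$, with the convention $0/0=0$.

To start, we solve
\begin{equation}
\underline F=\min\Big\{f(u)+\max_{\lambda\in\Z}\lambda^\top\ell_{x^0}(u)\ \Big|\ u\in\X,\ \norm{u-x^0}\le R\Big\}.\label{init}
\end{equation}
Since $\ell_{x^0}\le\Phi$, we have $\underline F\le F^*$. A minimizer $x$ of (\ref{init}) therefore satisfies
\begin{equation}
F(x)-F^*\le F(x)-\underline F\le\max_{\lambda\in\Z}\lambda^\top B(x,x^0)\le C.\label{initgap}
\end{equation}
Algorithm \ref{alg} states the complete method. It uses neither $L$ nor $\nu$. Apart from its predictions, an iteration needs only one evaluation of $\Phi$ and $J$, at $y$.

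\begin{algorithm}[t]
\caption{Accelerated prediction correction method}\label{alg}
\LinesNumbered
\KwIn{$x^0\in\X$; parameters $R,\rho$; accuracy $\epsilon$.}
Let $x$ solve (\ref{init}) and set $\delta=(F(x)-\underline F)/8$\;
\While{$8\delta>\epsilon$}{
\emph{\% One stage:}\\
$N=2$, $z=x^0$, $k=0$\;
\While{$k<N$}{
\emph{\% One iteration:}\\
Compute (\ref{par}) and set $v=y$\;
Set $M=1$ in case (A), and $M=1+\log_2N$ in case (B)\;
\For{$j=1,\dots,M$}{
Compute the prediction (\ref{pred}) and the quantities (\ref{cut})\;
Leave this loop if (\ref{D}) or (\ref{Ctest}) holds, and otherwise set $v=\tx$\;}
\uIf{{\rm(\ref{D})} holds}{$x=\tx$\;}
\uElseIf{{\rm(\ref{Ctest})} holds}{$z=\Pi_\X(z-\theta g/\norm{g})$, $k=k+1$\;}
\Else{$N=2N$, $z=x^0$, $k=0$\;}}
$\delta=\delta/2$\;}
\Return{$x$}\;
\end{algorithm}

\begin{remark}
If $J(v)$ and $\xi$ are replaced by zero and $r>0$, then $-g/r=(\tx-y)-J(\tx)^\top(\tl-\lambda)/r$. This is the primal correction given by the first corrective matrix in \cite{WG}. The proximal term in (\ref{pred}) cancels the Jacobian at $v$, so only the variation of the Jacobian on $\mathcal B$ remains to be corrected.
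\end{remark}

\subsection{Convergence Analysis for the PC Method}

With each prediction we associate an error $E$ and a gain $G$:
\begin{equation}
E=V(\Phi(\tx),\tc)+2\Delta\norm{e},\qquad G=V(\Phi(x),\tc)+\tl^\top B(x,\tx).\label{EG}
\end{equation}
Both are nonnegative. The following lemma is the basis of the analysis.

\begin{lemma}\label{lemKey}
Every prediction satisfies $a\le P$ on $\X$ and $a(x)\le P(x)-G$. If the prediction is accurate and
\begin{equation}
E\le\frac G2+\frac\delta N,\label{key}
\end{equation}
then (\ref{D}) or (\ref{Ctest}) holds.
\end{lemma}
\begin{proof}
The bracket in (\ref{VI}) equals $J(\tx)^\top\tl-g$. Thus, for $u\in\X$,
\[
\Lag(u,\tl)\ge\Lag(\tx,\tl)+g^\top(u-\tx)+\tl^\top B(u,\tx).
\]
By the definition of $V$, the function $P(u)-V(\Phi(u),\tc)$ differs from $\Lag(u,\tl)$ by a constant. Therefore
\[
P(u)\ge a(u)+V(\Phi(u),\tc)+\tl^\top B(u,\tx),\quad\forall\,u\in\X,
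\]
which proves the first two claims.

Next, complementarity gives $r\norm{\tx-y}^2=r\Delta^2$. Hence
\[
g^\top(y-\tx)\ge r\Delta^2-\Delta\norm{e+\xi},\qquad\Delta\norm{g}\le r\Delta^2+\Delta\norm{e+\xi}.
\]
An accurate prediction has $2\Delta\norm{\xi}\le\delta/N$. If (\ref{D}) fails, these inequalities and (\ref{key}) yield
\[
a(y)-\Delta\norm{g}\ge P(\tx)-E-\frac\delta N\ge P(x)-\frac G2-\frac{3\delta}N.
\]
On the other hand, $a$ is affine and $N\ge2$, so
\[
a(y)=\Big(1-\frac1N\Big)a(x)+\frac{a(z)}N\le\Big(1-\frac1N\Big)P(x)-\frac G2+\frac{a(z)}N.
\]
Combining the last two displays and multiplying by $N$, we obtain (\ref{Ctest}).
\end{proof}

\begin{lemma}[Stage contraction]\label{lemStage}
Suppose that a stage starts with $F(x)-F^*\le8\delta$, and that $N$ is never doubled when $N\ge\bar N$, where $\bar N\ge1$. Then $N\le2\bar N$ throughout the stage. The stage has at most $10N$ iterations for each value of $N$, and at most $40\bar N$ iterations in total. It ends with $F(x)-F^*\le4\delta$.
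\end{lemma}
\begin{proof}
The bound on $N$ is immediate. During the stage, $P(x)$ is nonincreasing and, by (\ref{sandwich}), lies in $[F^*-\delta,F^*+8\delta]$. For each value of $N$, there are thus at most $9N$ iterations in which (\ref{D}) holds. There are at most $N$ other iterations, including a possible doubling. Summing over the powers of two up to $2\bar N$ gives the total.

Suppose that the final incumbent has $P(x)>P(x^*)+3\delta$. Then all earlier incumbents of the stage satisfy this inequality too. Whenever (\ref{Ctest}) holds, Lemma \ref{lemKey} gives
\[
a(x^*)\le P(x^*)<a(z)-\theta\norm{g},\quad\mbox{that is,}\quad g^\top(z-x^*)>\theta\norm{g}.
\]
In particular $g\ne0$, and the new center $z^+$ satisfies
\[
\norm{z^+-x^*}^2\le\norm{z-x^*}^2-2\theta\frac{g^\top(z-x^*)}{\norm{g}}+\theta^2<\norm{z-x^*}^2-\frac{R^2}N.
\]
The stage ends after $N$ such updates starting from $x^0$, which contradicts $\norm{x^0-x^*}\le R$. Hence $P(x)\le P(x^*)+3\delta$, and (\ref{sandwich}) completes the proof.
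\end{proof}

By (\ref{initgap}) and induction, every stage starts with $F(x)-F^*\le8\delta$, and the output satisfies $F(x)-F^*\le\epsilon$. Moreover, every stage has $\epsilon/8<\delta\le C/8$. It remains to find $\bar N$.

\subsection{Convergence Rate in the Euclidean Norm}

\begin{theorem}\label{thmA}
In case (A), Algorithm \ref{alg} with accurate predictions returns $x\in\X$ with $F(x)-F^*\le\epsilon$ after at most
\[
170\Big(\frac{12\rho LR^{1+\nu}}{\epsilon}\Big)^{2/(2+3\nu)}
\]
predictions.
\end{theorem}
\begin{proof}
Here $v=y$. With $\beta=L\Delta^{1+\nu}$, we have $\norm{\Phi(\tx)-\tc}\le\beta$ and $\Delta\norm{e}\le\beta\norm{\tl-\lambda}$. By (\ref{VA}), we also have $G\ge\frac s2\norm{\tl-\lambda}^2$, and so
\[
E\le\frac{\beta^2}{2s}+2\beta\norm{\tl-\lambda}\le\frac{9\beta^2}{2s}+\frac s4\norm{\tl-\lambda}^2\le\frac{9C^2}{4\delta N^{3+3\nu}}+\frac G2.
\]
Thus (\ref{key}) holds whenever $N\ge\bar N=(3C/(2\delta))^\alpha$, where $\alpha=2/(2+3\nu)$. Note that $\bar N\ge1$. By Lemmas \ref{lemKey} and \ref{lemStage}, the stage uses at most $40\bar N$ predictions. Since $\delta$ is halved between stages and exceeds $\epsilon/8$, the total is at most $40(12C/\epsilon)^\alpha/(1-2^{-\alpha})$. The assertion follows from $\alpha\ge2/5$.
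\end{proof}

\subsection{Convergence Rate in the Maximum Norm}

Theorem \ref{thmA} uses only the first term of the gain. In case (B) we also use the second term, which comes from the curvature of the constraints. The repeated linearization in Algorithm \ref{alg}, which resembles the second-order correction of SQP \cite{Fle}, finds a point $v$ for which the two terms together cover the error.

\begin{theorem}\label{thmB}
In case (B), let
\[
K=\max\Big\{1,\ 24\Big(\frac{\rho LR^2\log m}{\epsilon}\Big)^{1/3}\Big\}.
\]
Algorithm \ref{alg} with accurate predictions returns $x\in\X$ with $F(x)-F^*\le\epsilon$ after at most $200K$ iterations. Each iteration makes at most $2+\log_2K$ predictions.
\end{theorem}
\begin{proof}
Consider an iteration with $N\ge\bar N=(1600\,C\log m/\delta)^{1/3}$. Then $\beta=4L\Delta^2$ satisfies $\beta\le\mu/400$. We show that $N$ is not doubled. For $\zeta\in\R^m$ write $\norm{\zeta}_\lambda^2=\sum_i\lambda_i\zeta_i^2$, and define $\sigma(u)\in[0,1]^m$ by
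\[
\sigma_i(u)=\min\Big\{1,\ \frac{\norm{\nabla\phi_i(u)-\nabla\phi_i(x)}}{2L\Delta}\Big\}.
\]
We claim that (\ref{key}) holds for any prediction with
\begin{equation}
\norm{\sigma(v)}_\lambda\le2\norm{\sigma(\tx)}_\lambda+\sqrt{\rho/N}.\label{stall}
\end{equation}

To prove the claim, set
\[
h_i=\Big|\sqrt{\tl_i}-\sqrt{\lambda_i}\Big|,\qquad\gamma_i=\frac{\norm{\nabla\phi_i(\tx)-\nabla\phi_i(v)}}{2L\Delta},\qquad h=\Big(\sum_ih_i^2\Big)^{1/2},\qquad q=\norm{\sigma(\tx)}_{\tl},\qquad w=\norm{\gamma}_{\tl}.
\]
Since $\norm{\tx-v}\le2\Delta$, we have $\gamma_i\le1$. Applying (\ref{coco}) to each $\phi_i$ and using (\ref{VB}), we get
\begin{equation}
G\ge\mu h^2+\frac\beta2q^2.\label{Glow}
\end{equation}
Convexity gives
\[
0\le\phi_i(\tx)-\tc_i\le(\nabla\phi_i(\tx)-\nabla\phi_i(v))^\top(\tx-v)\le\beta\gamma_i\le\mu,
\]
so $V(\Phi(\tx),\tc)\le\beta^2w^2/\mu$ by (\ref{VB}). Also $|\tl_i-\lambda_i|\le h_i^2+2h_i\tl_i^{1/2}$, so
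\[
2\Delta\norm{e}\le\beta\sum_i|\tl_i-\lambda_i|\gamma_i\le\beta h^2+2\beta hw\le\Big(\beta+\frac\mu4\Big)h^2+\frac{4\beta^2}{\mu}w^2.
\]
Adding the two estimates, we obtain
\begin{equation}
E\le\frac{5\beta^2}{\mu}w^2+\Big(\beta+\frac\mu4\Big)h^2\le\frac{\beta}{80}w^2+\Big(\beta+\frac\mu4\Big)h^2.\label{Eup}
\end{equation}
For $\zeta\in[0,1]^m$, the triangle inequality gives $|\norm{\zeta}_{\tl}-\norm{\zeta}_\lambda|\le h$. Moreover, $\gamma_i\le\sigma_i(\tx)+\sigma_i(v)$. Together with (\ref{stall}), these facts imply
\[
w\le q+h+\norm{\sigma(v)}_\lambda\le3q+3h+\sqrt{\rho/N},\qquad w^2\le19\Big(q^2+h^2+\frac\rho N\Big).
\]
We substitute this into (\ref{Eup}) and use (\ref{Glow}) and $\beta\rho\le\delta/(400\log m)\le\delta$. The result is
\[
E\le\frac\beta4q^2+\Big(\frac{5\beta}4+\frac\mu4\Big)h^2+\frac{\beta\rho}{4N}\le\frac G2+\frac\delta N,
\]
and the claim is proved.

Now suppose that all $M=1+\log_2N$ predictions fail both tests. By the claim and Lemma \ref{lemKey}, each of them violates (\ref{stall}). The vectors $x$ and $\lambda$ are fixed within the iteration, so each replacement $v=\tx$ at least halves $\norm{\sigma(v)}_\lambda$. This norm is initially at most $\sqrt\rho$. At the last prediction it is therefore at most $\sqrt\rho/N$, and (\ref{stall}) holds. This is a contradiction.

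Thus Lemma \ref{lemStage} applies with $1\le\bar N\le K$. Summing over the stages gives at most $40K/(1-2^{-1/3})\le200K$ iterations, and $N\le2K$ gives the bound on $M$.
\end{proof}

\begin{remark}
Neither theorem involves the size of the Jacobian or a regularity constant of $f$. If $\nu=1$ and $F(x)-F^*\ge\frac\omega2\norm{x-x^*}^2$ on $\X$, then a run with $\epsilon=\omega R^2/8$ halves the radius. Restarting gives linear convergence, with $O(1+(\rho L/\omega)^{2/5})$ or $\tilde O(1+(\rho L/\omega)^{1/3})$ subproblems per halving.
\end{remark}

\section{Lower Complexity Bounds}\label{sec4}

We now show that the two exponents cannot be improved, and that the proximal term in (\ref{iso}) does not reach them. Both proofs use a chain of the type introduced in \cite{WS}. For orthonormal vectors $b_1,\dots,b_T\in\R^n$, let
\[
d_1(x)=T^{-1/2}-b_1^\top x,\qquad d_i(x)=(b_{i-1}-b_i)^\top x\quad(2\le i\le T),
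\]
and put
\[
\kappa=\frac{1}{4T^{3/2}},\qquad\chi(\tau)=\frac{(\tau-\kappa)_+^{1+\nu}}{1+\nu}.
\]
We call the convex function $\chi\circ d_i$ the $i$-th link. All $d_i$ vanish at the unit vector $x^*=T^{-1/2}\sum_ib_i$. Furthermore,
\begin{equation}
\frac1T\sum_{i=1}^Td_i(x)=4\kappa-\frac{b_T^\top x}{T},\qquad\chi(3\kappa)\ge\frac18T^{-3(1+\nu)/2}.\label{chain}
\end{equation}

\subsection{Arbitrary Proximal Terms}

As in \cite{Inside}, we hide the links among many functions. A new difficulty is that one Lagrangian query could minimize the sum of all the links. We prevent this by giving every constraint a small common curvature, which a convex proximal term cannot cancel.

\begin{theorem}\label{thmLow}
Let $L,R>0$, $\nu\in(0,1]$ and $t\ge1$. There are dimensions $m,n$, polynomial in $t$, and a probability distribution on problems (\ref{prob}) with the following properties. Each problem has $f=0$, $\X=\{x\mid\norm{x}\le R\}$, a strictly feasible point, and $\norm{J(u)-J(v)}\le L\norm{u-v}^\nu$. For every randomized method that makes $t$ Lagrangian queries, the output $x\in\X$ satisfies
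\[
\norm{\Phi(x)_+}_p\ge\frac{LR^{1+\nu}}{50}\,(t+1)^{\frac1p-\frac{3(1+\nu)}2},\quad\forall\,p\in[1,\infty],
\]
with probability at least $1/2$.
\end{theorem}
\begin{proof}
By scaling, take $R=1$ and $L=5$. Set
\[
T=t+1,\qquad\eta=\frac1{480T^3},\qquad m=\eta^{-2},\qquad n=1600T^5+T.
\]
Choose the orthonormal vectors $b_1,\dots,b_T$ uniformly at random. Independently, choose distinct indices $\pi_1,\dots,\pi_T\in\{1,\dots,m\}$ uniformly at random. Let $H(x)=\frac12\norm{x}^2$ for $\norm{x}\le1$ and $H(x)=\norm{x}-\frac12$ otherwise, and define
\[
\phi_j(x)=\eta(H(x)-1)+\sum_{i:\,\pi_i=j}\chi(d_i(x)),\qquad j=1,\dots,m.
\]
The point $x^*$ is strictly feasible. Since $\nabla H=\Pi_\X$ and $\eta\sqrt m=1$, the common terms contribute at most $\min\{\norm{u-v},2\}\le2\norm{u-v}^\nu$ to $\norm{J(u)-J(v)}$. The matrix with rows $\nabla d_i^\top$ has norm at most $2$, and $|\chi'(d_i(u))-\chi'(d_i(v))|\le\sqrt2\norm{u-v}^\nu$. Hence the links contribute at most $2\sqrt2\norm{u-v}^\nu$, and the H\"older condition holds with $L=5$. Each link is $3$-Lipschitz on $\X$.

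For $\lambda\ne0$, the objective in (\ref{oracle}) is $\eta\norm{\lambda}_1$-strongly convex on $\X$, so its minimizer is unique. For $\lambda=0$, let the minimizer be selected independently of $\Phi$. Fix the random bits of the method, and regard its output as a $T$-th query in which $\psi$ is the indicator of that point.

Let $\Phi_{[k]}$ be obtained from $\Phi$ by deleting the links with $i>k$. Consider an auxiliary run in which the $k$-th query $(\lambda^k,\psi_k)$ is answered using $\Phi_{[k]}$. (The method is extended arbitrarily to histories on which it is undefined.) Call the returned point $x^k$, and let $\bar x^k$ be the point that $\Phi_{[k-1]}$ would return for the same query. Then $\lambda^k$ and $\bar x^k$ depend only on $(b_i,\pi_i)_{i<k}$. Conditionally on these variables,
\[
\mathbb E\,(b_i^\top\bar x^k)^2\le\frac1{n-T}\quad(i\ge k),\qquad\mathbb E\,\lambda^k_{\pi_k}\le\frac{\norm{\lambda^k}_1}{m-T}\le\frac{2\norm{\lambda^k}_1}m.
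\]
Consider the inequalities
\begin{equation}
|b_i^\top\bar x^k|\le\frac\kappa5\quad(1\le k\le i\le T),\qquad\lambda^k_{\pi_k}\le\frac{8T\norm{\lambda^k}_1}m\quad(1\le k\le T).\label{good}
\end{equation}
By Markov's inequality, each one in the first group fails with probability at most $1/(4T^2)$, and each one in the second with probability at most $1/(4T)$. Thus all of them hold with probability at least $1/2$. Assume that they do.

The subproblems defining $x^k$ and $\bar x^k$ differ by one link, with weight $\lambda^k_{\pi_k}$. If $\lambda^k\ne0$, adding their strong convexity inequalities gives $\eta\norm{\lambda^k}_1\norm{x^k-\bar x^k}^2\le3\lambda^k_{\pi_k}\norm{x^k-\bar x^k}$. By (\ref{good}),
\[
\norm{x^k-\bar x^k}\le\frac{24T}{m\eta}=\frac1{20T^2}\le\frac\kappa5.
\]
If $\lambda^k=0$, the two points coincide. Hence $|b_i^\top x^k|\le2\kappa/5$ for $i\ge k$, and $d_i(x^k)<\kappa$ for $i>k$. The deleted links are nonnegative everywhere and vanish near $x^k$. Therefore $\Phi$ gives the same minimizer, values and Jacobian as $\Phi_{[k]}$. By induction on $k$, the true run coincides with the auxiliary run.

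In particular, the output $x$ satisfies $|b_T^\top x|\le\kappa$. By (\ref{chain}) and Jensen's inequality,
\[
\frac1T\sum_{i=1}^T\phi_{\pi_i}(x)\ge\chi(3\kappa)-\eta\ge\frac1{10}T^{-3(1+\nu)/2}.
\]
H\"older's inequality now gives the assertion.
\end{proof}

\begin{remark}
For these problems, $\lambda^*=0$ and $F-F^*=\rho\norm{\Phi_+}_p$. Taking $p=2$ shows that Theorem \ref{thmA} is optimal up to a constant for every $\nu$. For $\nu=1$, the problems also satisfy the condition in (B). Since $\log m=O(\log(t+1))$, taking $p=\infty$ shows that Theorem \ref{thmB} is optimal up to logarithmic factors.
\end{remark}

\subsection{Isotropic Proximal Terms}

The next theorem adapts the two-function construction of \cite{WS}. It applies to the relaxed PPA and the PC method of \cite{WG}, with any deterministic choice of positive regularization factors and nonnegative multipliers.

\begin{theorem}\label{thmIso}
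Let $L,R>0$. Consider a deterministic method that makes $t$ Lagrangian queries, each with a proximal term $\frac r2\norm{\cdot-c}^2$, where $r>0$ and $c$ are arbitrary. There is a problem (\ref{prob}) with $f=0$, an $L$-Lipschitz Jacobian and a solution within distance $R$ of the origin, on which the output violates some constraint by at least $LR^2/(32(t+1)^2)$.
\end{theorem}
\begin{proof}
By scaling, take $L=2$ and $R=\sqrt2$. Let $\nu=1$, $T=t+1$ and $n=3T$, and use the variables $(x,x')\in\X=\R^{2n}$. Impose the linear constraints $\pm\frac{2\sqrt n}{\kappa}(x_j-x_j')\le0$ for $j=1,\dots,n$, and the constraint
\[
\phi(x,x')=\sum_{i\ \mathrm{odd}}\chi(d_i(x))+\sum_{i\ \mathrm{even}}\chi(d_i(x'))\le0.
\]
The point $(x^*,x^*)$ is feasible. The $T$ terms of $\phi$ vary along mutually orthogonal directions of $\R^{2n}$. Hence $\nabla\phi$ is $2$-Lipschitz, and the proximal map of any nonnegative multiple of $\phi$ acts separately along these directions.

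The linear constraints only shift the center of a query. Thus the $k$-th answer is the image under such a proximal map of a point $c^k$ determined by the query. We regard the output as $c^T$. Once $c^k$ is known, choose $b_k$ orthogonal to $b_1,\dots,b_{k-1}$ and to both halves of $c^1,\dots,c^k$. For $i>k$, the argument of the $i$-th link is then zero at $c^k$, and remains zero after the proximal map. So the $k$-th answer depends only on $b_1,\dots,b_k$, and the construction is consistent.

Let $(x,x')$ be the output, so that $b_T^\top x=0$. If $\norm{x-x'}>\kappa/2$, a linear constraint is violated by at least $1$. Otherwise $|d_i(x')-d_i(x)|\le\kappa$ for all $i$. Then (\ref{chain}) and Jensen's inequality give $\phi(x,x')\ge T\chi(3\kappa)\ge1/(8T^2)$, as required.
\end{proof}

\section{Solving the Subproblems}\label{sec5}

The residual in (\ref{VI}) allows us to replace exact minimization by standard derivative information. We give two such implementations.

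\subsection{Solving (\ref{pred}) by an SQP Step}

In an SQP prediction, $\Lag(\cdot,\lambda)$ is replaced in (\ref{pred}) by its second-order Taylor polynomial at $y$. This needs one Hessian of the Lagrangian per iteration, and no Hessians of individual constraints.

\begin{theorem}\label{thmSQP}
Let $\nu=1$, let $f$ and $\Phi$ be twice differentiable, and let $\nabla_x^2\Lag(\cdot,\lambda)$ be $L_2$-Lipschitz for every $\lambda\in\Z$. After the initialization (\ref{init}), Algorithm \ref{alg} with SQP predictions reaches $F(x)-F^*\le\epsilon$ within
\[
O\Big(\Big(\frac C\epsilon\Big)^{2/5}+\Big(\frac{L_2R^3}\epsilon\Big)^{2/7}\Big)\quad\mbox{and}\quad O\Big(\Big(\frac{C\log m}\epsilon\Big)^{1/3}+\Big(\frac{L_2R^3}\epsilon\Big)^{2/7}\Big)
\]
iterations in cases (A) and (B), respectively.
\end{theorem}
\begin{proof}
Let $\xi$ be $\nabla_x\Lag(\tx,\lambda)$ minus the gradient of the Taylor polynomial at $\tx$. The optimality condition of the SQP step and the convexity of $f$ give (\ref{VI}). Since $\norm{\xi}\le L_2\Delta^2/2$, the prediction is accurate whenever $N\ge(L_2R^3/\delta)^{2/7}$. Lemma \ref{lemStage} does not require accuracy for smaller $N$. It therefore suffices to add this quantity to $\bar N$ in the proofs of Theorems \ref{thmA} and \ref{thmB} and to sum over the stages.
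\end{proof}

\begin{remark}
The exponent $2/7$ is that of accelerated Newton methods without constraints \cite{MS13}. For comparison, the Newton-type methods of \cite{MS12} and \cite{CLLZ} for general saddle point problems take $O(\epsilon^{-2/3})$ and $\tilde O(\epsilon^{-4/7})$ iterations. For the quadratically constrained quadratic programs tested in \cite{WG}, we have $L_2=0$ and the SQP prediction is exact. Each prediction then reads the $O(mn^2)$ problem data a bounded number of times and solves a subproblem with $O(mn+n^2)$ data.
\end{remark}

\subsection{Solving (\ref{pred}) by Variance Reduction}

A \emph{component query} returns $\phi_i(u)$ and $\nabla\phi_i(u)$ for one pair $(i,u)$. We use the following result on the Katyusha method \cite[Theorem 2.1]{AZ}. Let $\varphi_1,\dots,\varphi_S$ be convex with $L'$-Lipschitz gradients, let $\psi$ be closed and $\omega$-strongly convex, and let $Q\ge2$. Then the optimality gap of $\frac1S\sum_j\varphi_j+\psi$ can be reduced in expectation by the factor $Q$ with $O((S+\sqrt{SL'/\omega})\log Q)$ gradients of individual $\varphi_j$ and proximal steps on $\psi$.

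\begin{theorem}\label{thmVR}
In case (B), let $f$, $\X$ and $L$ be given. There is a randomized method that always returns $x\in\X$ with $F(x)-F^*\le\epsilon$, and whose expected number of component queries is
\[
\tilde O\Big(m+m\Big(\frac{\rho LR^2}\epsilon\Big)^{1/3}+\Big(\frac{m\rho LR^2}\epsilon\Big)^{1/2}\Big).
\]
The hidden factor is a polynomial in $\log m$ and $\log(2+C/\epsilon)$.
\end{theorem}
\begin{proof}
We implement accurate predictions. Put $\bar L=\rho L$ and $\omega=\delta/(4\theta\Delta)=\delta N^2/(4R^2)$. Add $\frac\omega2\norm{u-y}^2$ to the objective of (\ref{pred}), and write the result as $\varphi+\psi$ with $\varphi=\lambda^\top\Phi$. The gradient of $\varphi$ is $\bar L$-Lipschitz. The function $\psi$, which includes the indicator of $\mathcal B$, is $\omega$-strongly convex and is known after $O(m)$ queries.

Let $u^+$ be the proximal gradient step from $u$ with step size $1/\bar L$, and let $\operatorname{gap}(u)$ be the optimality gap of $\varphi+\psi$. The standard estimates for this step give
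\[
\operatorname{gap}(y^+)\le\frac{\bar L\Delta^2}2,\qquad\frac{\bar L}2\norm{u^+-u}^2\le\operatorname{gap}(u).
\]
Its optimality condition shows that $\tx=u^+$ satisfies (\ref{VI}) with
\[
\xi=\nabla\varphi(u^+)-\nabla\varphi(u)-\bar L(u^+-u)-\omega(u^+-y),\qquad\norm{\xi}\le\sqrt{8\bar L\operatorname{gap}(u)}+\omega\Delta.
\]
Since $2\omega\Delta=\delta/(2\theta)$, this prediction is accurate if $\operatorname{gap}(u)\le\omega^2\Delta^2/(8\bar L)$.

Split each term $\lambda_i\phi_i$ into $\lceil m\lambda_i/\rho\rceil$ equal parts. This writes $\varphi$ as an average of $S\le2m$ convex functions with $2\bar L$-Lipschitz gradients. Run Katyusha from $y^+$ with $Q=2+8\bar L^2/\omega^2$. By Markov's inequality, its output $u$ has the required gap with probability at least $1/2$. We compute $u^+$ and $\xi$ with $2m$ queries, and repeat the run if the prediction is not accurate. Since $\bar L/\omega=4C/(\delta N^2)$, one prediction costs in expectation
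\[
O\Big(\Big(m+\frac1N\sqrt{\frac{mC}\delta}\Big)\log\Big(2+\frac C\delta\Big)\Big)
\]
queries. By Lemma \ref{lemStage}, a stage makes at most $10N(1+\log_2N)$ predictions for each $N$, and these cost $\tilde O(mN+\sqrt{mC/\delta})$. Here $N\le2K$ and $\delta>\epsilon/8$, and each of $N$ and $\delta$ takes logarithmically many values. Summing over them proves the theorem.
\end{proof}

\begin{remark}
With $f=0$ and $\rho=1$, the problem is to minimize $\max_i\phi_i$. In high dimension, and with no restriction on the Lipschitz constants of the $\phi_i$ themselves, it is proved in \cite{Inside} that randomized methods need $\Omega(m(LR^2/\epsilon)^{1/3}+(mLR^2/\epsilon)^{1/2})$ component queries. Theorem \ref{thmVR} matches both terms up to logarithms. The earlier upper bounds closest to it are $O(m(LR^2/\epsilon)^{1/2})$ \cite{Nes} and, for $L_0$-Lipschitz functions, $\tilde O(m(LR^2/\epsilon)^{1/3}+(L_0R/\epsilon)^2)$ \cite{Game}. Like the first of these, our bound counts queries and not arithmetic operations, because each proximal step on $\psi$ involves the stored Jacobian.
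\end{remark}

\section{Conclusion}\label{sec6}

We have determined how many Lagrangian subproblems a convex program with smooth constraints requires. The answer is $\Theta(\epsilon^{-2/5})$ in the Euclidean setting and $\tilde\Theta(\epsilon^{-1/3})$ in the componentwise setting, whereas first-order evaluations, and deterministic methods with isotropic proximal terms, require $\Omega(\epsilon^{-1/2})$. One PC method attains both bounds and adapts to the unknown smoothness. Its inexact versions give global rates for SQP and a nearly optimal count of constraint gradients. The method still needs the radius $R$ and the penalty parameter $\rho$. We have not determined the exact logarithmic factor in case (B), nor whether the lower bounds persist when all constraints are quadratic.

\end{document}
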